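# Episodic Learning in Revealing POMDPs: Tight Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove new minimax lower bounds for $m$-step $\alpha$-revealing POMDPs with $S$ states, $A$ actions, $O$ observations and horizon $H$. Our main result is that, for $m\ge4$ and $O\ge S\max(S,A)$, identifying an $\varepsilon$-optimal policy requires $\widetilde\Omega\big(S^2OA^mH^3/(\alpha^2\varepsilon^2)\big)$ episodes. This matches the known upper bound in all parameters, up to logarithmic factors. The same hard instances give the minimax regret. We also determine the exponent of the horizon for every $m$: it is $3$ for $m\ge2$ and $2$ for $m=1$, and it drops by one for stationary kernels. In particular, horizon-free learning is impossible in revealing POMDPs.

## 1. Introduction

In a partially observable Markov decision process (POMDP), an agent acts for $H$ stages per episode and sees only a noisy observation of each state. Learning a good policy can then take exponentially many episodes (Krishnamurthy et al., 2016). The standard remedy is a *revealing* condition: the next $m$ observations must determine the distribution of the current state, with conditioning $1/\alpha$ (Jin et al., 2020; Liu et al., 2022). Learning is polynomial under this condition, but the minimax rates have remained open. Throughout, the total reward of an episode is at most one.

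**Sample complexity lower bounds.** The best known upper bound, due to Chen, Bai and Mei (2023), is of order
$$\frac{S^2OA^m(1+SA/O)H^3}{\alpha^2\varepsilon^2}. \tag{1}$$
To our knowledge, the best lower bounds are those of Chen, Wang, Xiong, Mei and Bai (2023), who leave the minimax rate as an open question. For fixed $m\ge2$, their bound has order
$$\frac{(S^{3/2}+SA)\,O^{1/2}A^{m-1}H}{\alpha^2\varepsilon^2}.$$
For $m=1$ and small $\alpha$, it has order $SO^{1/2}AH/(\alpha^2\varepsilon^2)$. This leaves polynomial gaps in $S$ and $O$, and a gap of $H^2$.

For fully observed MDPs, the role of the horizon is understood. In our normalization, Domingues et al. (2021) show that stage-dependent transitions cost $HSA/\varepsilon^2$ episodes. For stationary transitions, Jiang and Agarwal (2018) asked whether a polynomial dependence on $H$ is necessary, and it is not (Wang et al., 2020; Zhang et al., 2021).

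**Regret lower bounds.** For fixed $m\ge2$, Chen, Wang, Xiong, Mei and Bai (2023) prove a lower bound of order $(SO^{1/2}A^mH/\alpha^2)^{1/3}T^{2/3}$. Exploring and then committing turns (1) into an upper bound with the same power of $T$, but with a larger coefficient.

**Our contributions.** Define
$$\Gamma=\frac{SA^m}{\alpha^2}\,\min\big\{SO,\;O^{(m-1)/2}\big\}.$$
For every $m\ge2$, we prove that the sample complexity is $\widetilde\Omega(\Gamma H^3/\varepsilon^2)$ and that the regret is $\widetilde\Omega(\min\{T,\Gamma^{1/3}HT^{2/3}\})$. Both bounds are tight in all parameters when $m\ge4$ and $O\ge S\max(S,A)$. We also treat stationary kernels and the case $m=1$, which needs a new upper bound. The optimal exponent of $H$, among sample complexity bounds that are polynomial in the other parameters, is as follows.

| Model | Stage-dependent | Stationary |
|---|---|---|
| MDP (known) | 1 | 0 |
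| Revealing POMDP, $m=1$ | **2** | **1** |
| Revealing POMDP, $m\ge2$ | **3** | **2** |

Our starting point is the construction of Domingues et al. (2021). It uses a tree to create $SA$ arms, and a *waiting state* that the agent can leave only once, so that every stage has to be explored separately. In their instances, the agent leaves in order to collect its reward. In ours, it leaves in order to *measure a hidden state*. The reward can then be divided into pieces of size about $\varepsilon/H$. An optimal policy collects all the pieces in one episode, whereas a learner can measure only one.

Chen, Wang, Xiong, Mei and Bai (2023) also build on that tree. From them we take the use of a combination lock, of costly revealing actions, and of a uniformity test (Paninski, 2008) analyzed by the second moment method (Ingster and Suslina, 2003). Our two new ingredients are the division of the reward and a measurement that spreads its signal over several observations. The latter uses the fact that a planted tensor can be as hard to detect as to estimate, which is familiar from Gaussian models (Montanari et al., 2015).

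## 2. Setting and Performance Measures

**Partially observable MDP.** At stage $h\in[H]$, the hidden state $s_h$ emits $o_h\sim\mathbb O_h(\cdot|s_h)$. The agent chooses $a_h$ and receives $r_h(o_h,a_h)$, and the next state is drawn from $\mathbb T_h(\cdot|s_h,a_h)$. Rewards are known, nonnegative, and sum to at most one. The POMDP is *stationary* if $\mathbb O_h$ and $\mathbb T_h$ do not depend on $h$. Policies may be randomized and may use the whole observed history. We write $V^\pi$ for the expected total reward and $V^*=\max_\pi V^\pi$.

**Revealing condition.** For $h\le H-m+1$, let $\mathbb M_h$ be the matrix whose entry $((\mathbf o,\mathbf a),s)$ is the probability of observing $o_{h:h+m-1}=\mathbf o$ when the actions $a_{h:h+m-2}=\mathbf a$ are played from $s_h=s$. Let
$$\|x\|_*^2=\sum_{\mathbf a}\Big(\sum_{\mathbf o}|x(\mathbf o,\mathbf a)|\Big)^2 .$$

**Definition 1.** A POMDP is *$m$-step $\alpha$-revealing* if every $\mathbb M_h$ has a left inverse $\mathbb M_h^+$ with $\|\mathbb M_h^+x\|_1\le\|x\|_*/\alpha$ for all $x$.

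This is the condition of Chen, Wang, Xiong, Mei and Bai (2023), except that they also allow generalized inverses. Our lower bounds therefore apply to their class. Let $\mathfrak M$ be the set of such POMDPs with $A$ actions, at most $S$ states and at most $O$ observations.

**Performance criteria.** An algorithm selects the policy $\pi_t$ of episode $t$ from the previous episodes.

**Definition 2.** The *regret* after $T$ episodes is $\mathcal R_T=\mathbb E\sum_{t\le T}(V^*-V^{\pi_t})$.

**Definition 3.** An algorithm that stops after $\tau$ episodes and returns $\widehat\pi$ is *$(\varepsilon,\delta)$-PAC* on a class if $\mathbb P(V^{\widehat\pi}\ge V^*-\varepsilon)\ge1-\delta$ for every member of the class.

We write $\lesssim$ for an inequality up to logarithmic factors. The next result is used only to show that our lower bounds are tight.

**Proposition 1** (Chen, Bai and Mei, 2023). *For a subclass of $\mathfrak M$ with optimistic covering number $\mathcal N$, there is an $(\varepsilon,\delta)$-PAC algorithm with*
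$$\tau\lesssim \frac{SA^mH^2\log(\mathcal N/\delta)}{\alpha^2\varepsilon^2}.$$

For tabular classes, $\log\mathcal N$ is at most the number of parameters, up to logarithms. This number is of order $H(S^2A+SO)$ in general, which gives (1), and of order $S^2A+SO$ in the stationary case.

## 3. Ingredients of the Lower Bounds

Section 3.1 describes a class of hard POMDPs. Section 3.2 compares them with reference instances in which one block of stages has no good arm. We take $m\ge2$ until Appendix D.

**Assumption 1.** $O\ge S\ge20$, $A\ge3$ and $0<\alpha\le1/4$.

### 3.1 Hard POMDP instances

We begin with the intuition. An episode consists of $B\approx H$ short blocks. In each block, the agent pulls one of about $SA$ arms and then waits. The good arm puts it in a favorable hidden state with probability $p\approx\varepsilon/B$. A password turns this state into a reward, but the password is too long to guess.

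To learn anything, the agent must leave the waiting state and *probe* it, which forfeits the rest of the episode. Testing one arm takes about $D/(p\sigma)^2$ probes, where $\sigma$ is the strength of the probe and $D$ measures the difficulty of recognizing its output. The total cost should thus be $B\cdot SA\cdot DB^2/(\sigma\varepsilon)^2$.

**Parameters.** Let $R\le K$ be the largest powers of two such that $20R\le S$ and $20K\le O$. Set
$$J=\min\{m-1,4\},\qquad \sigma=6\alpha A^{-(m-1)/2}\le1,\qquad D=\min\{RK,K^{J/2}\}.$$
Let $K_l=K$ for $l<J$, and $K_J=K/R$. Given a budget $\overline T\ge1$, set
$$k=\lceil\log_2\overline T\rceil+5,\qquad L=\log_2R+1+k,\qquad B=\Big\lfloor\frac{H-1}{L}\Big\rfloor,\qquad \iota=\log_2(S\overline T).$$
We always assume $H>2\iota$. Since $L\le\iota+3\le2\iota$, we have $B\ge1$ and
$$B\ge H/(2L)\ge H/(4\iota). \tag{2}$$
The last two parameters are $p\in(0,1/(2B)]$ and $r_0\in\{0,1/2\}$. Two actions, $0$ and $1$, are called *keys*. The other $A-2$ are *probe actions*.

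**States.** There is a complete binary tree with $R$ leaves, whose root is the initial state. There are two waiting states $s_+,s_-$, two absorbing states $s_g,s_b$, and the probe states defined below. The tree nodes, $s_g$ and $s_b$ emit their own names. Both waiting states emit the same symbol.

**Secrets.** Block $b\in[B]$ consists of stages $(b-1)L+1,\dots,bL$. It has three secrets:

- an arm $x_b$, which is one of the $RA$ pairs (leaf, action);
- a password $y_b\in\{0,1\}^k$;
- a labeling $u_b$, which is a collection of functions $u_{l,i}:[K_l]\to\{\pm1\}$ for $l\in[J]$ and $i\in[R]$.

**Transitions in block $b$.** At an internal node, action $0$ leads to the left child and all other actions lead to the right child. From a leaf, the arm $x_b$ leads to $s_+$ with probability $p$ and to $s_-$ otherwise. All other arms lead to $s_-$.

The last $k$ stages of the block are waiting stages. Under a key, $s_-$ stays in place. The state $s_+$ stays in place if the key is the next bit of $y_b$, and otherwise moves to $s_-$. The $k$-th key is an exception: the correct key takes $s_+$ to $s_g$, and in every other case the agent returns to the root.

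After stage $BL$, tree nodes are absorbing. At stages where $s_\pm$ are unreachable, keys send them to $s_b$.

**Probes.** At any stage, a probe action played in $s_\pm$ launches a probe. The probe lasts $J$ stages, ignores the actions, and ends in $s_b$. It uses the labeling $u$ of the block containing the launch stage, or $u_1$ if there is no such block.

At launch, an index $i\in[R]$ is drawn uniformly. We set $z_0=1$ if the launch state is $s_+$, and draw $z_0\in\{\pm1\}$ uniformly if it is $s_-$. The signs $z_1,\dots,z_{J-1}$ are drawn uniformly as the probe advances, and $z_J=1$.

The state at position $l\in[J]$ is $(l,i,z_{l-1},z_l)$. It emits $(l,v_l,e_l)$, where $v_l$ is uniform on $[K_l]$ and
$$e_l=z_{l-1}z_l\,u_{l,i}(v_l).$$
At the last position, $e_J$ is further multiplied by an independent sign of mean $\sigma$, and the observation also displays $i$. The launch stage equals $h-l$, so these are valid stage-dependent emissions.

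**Rewards.** The only reward is at stage $H$. It equals $1$ if $s_g$ is observed, $r_0$ if the root is observed, and $0$ otherwise.

The construction uses at most $16R+3\le S$ states and $10K+2\le O$ observations. We denote by $\mathcal C(\overline T,p,r_0)$ the class obtained by varying the secrets.

**Lemma 1** (proof in Appendix A). *We have $\mathcal C(\overline T,p,r_0)\subset\mathfrak M$.*

### 3.2 Change of distribution tools

The outcome of a probe is $\omega=(i,v_1,e_1,\dots,v_J,e_J)$. If the horizon cuts a probe short, we show the full outcome to the algorithm, which can only help it. Let $Q$ be the uniform law on outcomes, and define
$$f_u(\omega)=\prod_{l=1}^Je_l\,u_{l,i}(v_l),\qquad Q_u=(1+p\sigma f_u)\,Q .$$
A probe in block $b$ is *aligned* if the agent has just pulled $x_b$ in that block and its keys since then form a possibly empty prefix of $y_b$.

**Lemma 2.** *Given the observed past, an aligned probe in block $b$ has outcome law $Q_{u_b}$, and any other probe has outcome law $Q$. Moreover, let $W$ be the number of blocks of an episode in which the agent plays the full password. Then*
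$$V^*\ge r_0+\tfrac34(1-r_0)pB,\qquad V^\pi\le r_0+(1-r_0)\,p\,\mathbb E^\pi W-r_0\,\mathbb P^\pi(\text{probe}).$$

**Proof.** Given $z_0$, $i$ and $(v_l)$, the signs $e_1,\dots,e_{J-1}$ are independent and uniform, and $z_{J-1}=z_0\prod_{l<J}e_lu_{l,i}(v_l)$. The outcome therefore has law $(1+\sigma z_0f_u)Q$. This is $(1+\sigma f_u)Q$ from $s_+$, and averages to $Q$ from $s_-$.

The waiting states emit the same symbol. Hence, given the observed past, the state is $s_+$ with probability $p$ if the arm and all keys so far are correct, and with probability zero otherwise. This proves the first claim. It also shows that $\mathbb P^\pi(s_H=s_g)\le p\,\mathbb E^\pi W$.

An episode that neither probes nor reaches $s_g$ ends at the root, which gives the bound on $V^\pi$. The policy that plays every secret arm and password reaches $s_g$ with probability $1-(1-p)^B\ge\frac34pB$, which gives the bound on $V^*$. ∎

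**Lemma 3** (proof in Appendix B). *If $u$ is a uniformly random labeling and $n\le D/(16p^2\sigma^2)$, then $\mathrm{TV}(\mathbb E_uQ_u^{\otimes n},Q^{\otimes n})\le1/16$.*

From now on, $\mathbb P$ and $\mathbb E$ include an independent uniform draw of all the secrets. Let
$$n_0=c_0\Gamma/p^2,\qquad c_0=2^{-31}.$$
We have $R>S/40$ and $K>O/40$, so $D\ge\min\{SO,O^{(m-1)/2}\}/1600$. Substituting the value of $\sigma$ gives
$$n_0\le \frac{RAD}{512\,p^2\sigma^2}. \tag{3}$$

**Lemma 4.** *Run any algorithm for $T\le\overline T$ episodes. Let $G_b$ be the event that it plays $y_b$ in block $b$ of some episode, and let $N$ be the number of probes in the first $T-1$ episodes. Then*
$$\sum_{b=1}^B\mathbb P(G_b)\le\frac B8+\frac{\mathbb EN}{n_0}.$$

**Proof.** Fix $b$, and let $n=\lfloor D/(16p^2\sigma^2)\rfloor$.

*Reference instance.* By Lemma 2, we can generate the interaction from a tape $\omega_1,\omega_2,\dots$ that is i.i.d. from $Q_{u_b}$ given $u_b$. Each aligned probe in block $b$ reads the next entry. The labeling $u_b$ enters only through this tape.

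Let $\mathbb P_0$ be the law obtained when block $b$ never enters $s_+$. It is generated in the same way, except that the tape is i.i.d. from $Q$ and completing $y_b$ always leads to the root.

*An event determined by $n$ entries.* Let $F$ be the event that, at some moment when at most $n_0$ probes have been launched in block $b$, the agent either completes $y_b$ or launches its $(n+1)$-th aligned probe in that block.

Until $F$ is decided, the two generating procedures coincide and read only $\omega_1,\dots,\omega_n$. Thus $\mathbf 1_F$ is the same function of these entries and of the remaining randomness under both laws. The remaining randomness is independent of the tape and has the same distribution in both cases. Lemma 3 gives
$$\mathbb P(F)\le\mathbb P_0(F)+1/16 .$$

*Probability under the reference instance.* Under $\mathbb P_0$, the interaction is independent of $(x_b,y_b)$. At most $T$ passwords are tried in block $b$. Among its first $\lfloor n_0\rfloor$ probes, the expected number that follow the arm $x_b$ is at most $n_0/(RA)$. By Markov's inequality and (3),
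$$\mathbb P_0(F)\le T2^{-k}+\frac{n_0}{RA(n+1)}\le\frac1{32}+\frac1{32}.$$
Hence $\mathbb P(F)\le1/8$.

*Sum over blocks.* Let $N_b$ count the probes in block $b$ during the first $T-1$ episodes. When a password is completed, no probe has yet been launched in the current episode. Therefore $G_b\cap\{N_b\le n_0\}\subset F$, and $\mathbb P(G_b)\le1/8+\mathbb EN_b/n_0$. We conclude using $\sum_bN_b=N$. ∎

## 4. Sample Complexity Lower Bound

Below, $c>0$ denotes an absolute constant.

**Theorem 1.** *Let $m\ge2$, $\varepsilon\le1/64$ and $\iota=\log_2(S\Gamma H^3/\varepsilon^2)$. Suppose that Assumption 1 holds and $H>2\iota$. For any algorithm that is $(\varepsilon,1/4)$-PAC on $\mathfrak M$, there is an instance $\mathcal M\in\mathfrak M$ such that*
$$\mathbb E_{\mathcal M}[\tau]\ge\frac{c}{\iota^3}\cdot\frac{SA^m\min\{SO,O^{(m-1)/2}\}\,H^3}{\alpha^2\varepsilon^2}.$$

The factor $\iota$ is logarithmic in the bound itself, and is at most of order $m\log(SAOH/(\alpha\varepsilon))$. Comparing with Proposition 1 gives the minimax rate.

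**Corollary 1.** *Under the conditions of Theorem 1, suppose that $m\ge5$ and $O\ge SA$, or that $m=4$ and $O\ge S\max(S,A)$. Then the minimax sample complexity is*
$$\widetilde\Theta\Big(\frac{S^2OA^mH^3}{\alpha^2\varepsilon^2}\Big).$$

**Proof of Theorem 1.** We use the class with $\overline T=\Gamma H^3/\varepsilon^2$, $p=8\varepsilon/B$ and $r_0=0$. By Lemma 2, $V^*\ge6\varepsilon$ on every instance.

**Few passwords are found.** Let $T=\lceil Bn_0/8\rceil$, which is at most $\overline T$. The agent can probe only once per episode, so $N\le T-1\le Bn_0/8$. By Lemma 4, every algorithm run for $T$ episodes satisfies
$$\sum_{b=1}^B\mathbb P(G_b)\le B/4. \tag{4}$$

**A fast PAC algorithm would find more.** Suppose that $\mathbb E_{\mathcal M}\tau\le T/8$ on every instance. Run the algorithm for $\min(\tau,T-1)$ episodes. Then play its recommendation up to episode $T$, or any fixed policy if it has not stopped.

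With probability at least $3/4-1/8$, we have $\tau<T$ and $V^{\widehat\pi}\ge5\varepsilon$. The expected reward in episode $T$ is therefore at least $25\varepsilon/8$. By Lemma 2 and (4), it is also at most $p\sum_b\mathbb P(G_b)\le2\varepsilon$. This is a contradiction, so some instance has $\mathbb E_{\mathcal M}\tau>T/8$.

**Conclusion.** We have $T/8\ge Bn_0/64=c_0\Gamma B^3/(2^{12}\varepsilon^2)$, and the result follows from (2). ∎

## 5. Regret Lower Bound

For the regret, we take $r_0=1/2$, so that each probe has a constant cost.

**Theorem 2.** *Let $m\ge2$, suppose that Assumption 1 holds, and let $H>2\log_2(ST)$. For any algorithm, there is an instance in $\mathfrak M$ such that*
$$\mathcal R_T\ge c\,\min\Big\{T,\ \frac{\Gamma^{1/3}H\,T^{2/3}}{\log_2(ST)}\Big\}.$$

**Proof.** Consider $\mathcal C(T,p,1/2)$, with $p$ chosen below.

**Average regret over the class.** In every episode, $\mathbb EW\le\sum_b\mathbb P(G_b)$. By Lemmas 2 and 4, the regret averaged over the secrets is at least
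$$\frac{Tp}{2}\Big(\frac{3B}{4}-\frac B8-\frac{\mathbb EN}{n_0}\Big)+\frac{\mathbb EN}{2}=\frac{5}{16}TpB+\frac{\mathbb EN}2\Big(1-\frac{Tp}{n_0}\Big).$$

**Choice of $p$.** Take $p=\min\{1/(2B),(c_0\Gamma/T)^{1/3}\}$. Then $Tp\le n_0$, so the last term is nonnegative. Some instance has regret at least $5TpB/16$, and we conclude by (2). ∎

Conversely, run the algorithm of Proposition 1 with $\delta=1/T$, commit to its output, and optimize $\varepsilon$. For $m$ and $O$ as in Corollary 1, this matches Theorem 2. The minimax regret is then
$$\widetilde\Theta\Big(\min\Big\{T,\ \big(S^2OA^m/\alpha^2\big)^{1/3}H\,T^{2/3}\Big\}\Big).$$

## 6. Discussion

The three powers of $H$ in Theorem 1 have separate sources. One comes from giving every block its own secret, and it disappears for stationary kernels (Appendix C). Another comes from allowing one probe per episode, and it disappears for $m=1$ (Appendix D). The last one remains in all cases.

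Our factor $A^{m-1}$ uses the norm in Definition 1: many action sequences reveal the state, so each may reveal it weakly. The factors involving $H$, $S$ and $O$ do not rely on this.

We have not determined the joint dependence on the other parameters when $m\le3$, or when $O$ is below the range of Corollary 1. For $m\le2$, the earlier lower bounds can exceed ours when $S$ or $O$ is large compared with $H$.

## Appendix A. Revealing Property: Proof of Lemma 1

Fix $h\le H-m+1$. Let $\mathcal U$ be the set of sequences of $m-1$ actions that start with a probe action, so that $|\mathcal U|\ge A^{m-1}/3$. We construct functions $g_s(\mathbf o)$ such that, for every $\mathbf a\in\mathcal U$,
$$\mathbb E[g_s(\mathbf o)\mid s_h=s',\mathbf a]=\mathbf 1\{s=s'\},\qquad \sum_s|g_s(\mathbf o)|\le3/\sigma .$$

Since $J\le m-1$, a probe that is launched or in progress at stage $h$ finishes within the window, and its index $i$ is observed. For $0\le l<J$, let
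$$\widehat z_l=\sigma^{-1}\prod_{l'>l}e_{l'}u_{l',i}(v_{l'}).$$
The product telescopes, so $\widehat z_l$ has conditional mean $z_l$. We define $g$ according to the first observation, setting all unspecified values to zero.

- If it is the name of a state $s$, then $g_s=1$.
- If it is the waiting symbol, then $g_{s_+}=\widehat z_0$ and $g_{s_-}=1-\widehat z_0$.
- If it has probe position $l<J$, then $g_{(l,i,z,z')}=\mathbf 1\{zz'=e_lu_{l,i}(v_l)\}\,(1+z'\widehat z_l)/2$ for the observed $i$.
- If it has probe position $J$, then $g_{(J,i,z,1)}=(1+z\widehat z_{J-1})/2$ for the observed $i$.

Both required properties hold in each case. Hence
$$(\mathbb M_h^+x)(s)=\frac1{|\mathcal U|}\sum_{\mathbf a\in\mathcal U}\sum_{\mathbf o}g_s(\mathbf o)\,x(\mathbf o,\mathbf a)$$
defines a left inverse. By Cauchy–Schwarz,
$$\|\mathbb M_h^+x\|_1\le\frac{3\|x\|_*}{\sigma\sqrt{|\mathcal U|}}\le\frac{3\sqrt3}{6\alpha}\|x\|_*\le\frac{\|x\|_*}{\alpha}.\qquad∎$$

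## Appendix B. Detecting a Labeling: Proof of Lemma 3

Let $u,u'$ be independent labelings, and let $\rho_{l,i}=K_l^{-1}\sum_vu_{l,i}(v)u'_{l,i}(v)$. These variables are independent, and $\rho_{l,i}$ is an average of $K_l$ uniform signs. We have
$$\mathbb E_Qf_u=0,\qquad \mathbb E_Q[f_uf_{u'}]=\frac1R\sum_i\prod_l\rho_{l,i}.$$
Set $\lambda=np^2\sigma^2/R\le D/(16R)$. The $\chi^2$ divergence of the mixture from $Q^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{p^2\sigma^2}{R}\sum_i\prod_l\rho_{l,i}\Big)^n\le\Big(\mathbb E\,e^{\lambda\rho_1\cdots\rho_J}\Big)^R,$$
where $\rho_l=\rho_{l,1}$. We claim that
$$\mathbb E\,e^{\lambda\rho_1\cdots\rho_J}\le\exp\big(\lambda^2/(K_1\cdots K_J)\big). \tag{5}$$

For $J=1$, this follows from $\mathbb Ee^{a\rho_l}\le e^{a^2/(2K_l)}$.

For $J\ge2$, condition on $\rho_3,\dots,\rho_J$ and set $t=\lambda^2\rho_3^2\cdots\rho_J^2/(K_1K_2)$. Then $t\le1/256$. For $J\ge3$ this uses $D\le RK$, and for $J=2$ it uses $D\le K$. With $g$ a standard Gaussian, integrating over $\rho_1$ and then $\rho_2$ bounds the conditional expectation by
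$$\mathbb E\,e^{tK_2\rho_2^2/2}=\mathbb E\,e^{g\sqrt{tK_2}\,\rho_2}\le\mathbb E\,e^{tg^2/2}=(1-t)^{-1/2}\le1+t .$$
Since $\mathbb E\rho_l^2=1/K_l$, taking expectations proves (5).

Finally, $K_1\cdots K_J=K^J/R$ and $D^2\le K^J$. Thus $1+\chi^2\le\exp(R^2\lambda^2/K^J)\le e^{1/256}$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/16$. ∎

## Appendix C. Stationary Kernels

**Theorem 3.** *Under the conditions of Theorem 1, suppose also that $S\ge8\iota$. Any algorithm that is $(\varepsilon,1/4)$-PAC on the stationary members of $\mathfrak M$ has, on one of them,*
$$\mathbb E_{\mathcal M}[\tau]\ge c\,\frac{\Gamma H^2}{\varepsilon^2\iota^2}.$$

By Proposition 1, the exponent of $H$ is tight. The bound is tight in all parameters for $m$ and $O$ as in Corollary 1.

**Proof.** Keep $\overline T$, $p=8\varepsilon/B$ and $r_0=0$ as in Theorem 1, and give all blocks the same secret $(x,y,u)$. Replace $s_\pm$ by $k$ copies, one for each key position, and let the waiting symbol display that position. Let the blocks repeat until the horizon.

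The kernels no longer depend on the stage, and Appendix A applies unchanged. To make room for the $2k\le S/2$ waiting states, define $R$ and $K$ from $S/2$ and $O/2$. Then (3) holds with $c_0=2^{-34}$.

Take $T=\lceil n_0/8\rceil$, so that $TH\le\overline T$. Let $G$ be the event that $y$ is played in any block of the $T$ episodes. We repeat the proof of Lemma 4 with all blocks pooled, using one tape and a reference instance that never enters $s_+$. At most $TH$ passwords are tried, and $TH2^{-k}\le1/32$. We obtain
$$\mathbb P(G)\le\frac18+\frac{T-1}{n_0}\le\frac14 .$$
Since $G_b\subset G$, inequality (4) holds. The second step of the proof of Theorem 1 gives an instance with $\mathbb E_{\mathcal M}\tau>n_0/64=c_0\Gamma B^2/(2^{12}\varepsilon^2)$. We conclude by (2). ∎

The rewards can also be made stationary: let $s_g$ lead to $s_b$, and pay $1$ when $s_g$ is observed. This changes no policy's value, and the total reward remains at most one almost surely.

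## Appendix D. Single-Step Revealing POMDPs

For $m=1$, we have $\Gamma=SA/\alpha^2$ and $\mathbb M_h=\mathbb O_h$.

**Theorem 4.** *Let $m=1$, and keep the other conditions of Theorem 1.*

1. *Every $(\varepsilon,1/4)$-PAC algorithm needs $c\,\Gamma H^2/(\varepsilon^2\iota^2)$ episodes in expectation on some instance. If $S\ge8\iota$, the corresponding bound for the stationary class is $c\,\Gamma H/(\varepsilon^2\iota)$.*
2. *There is an $(\varepsilon,1/4)$-PAC algorithm with $\tau\lesssim\mathrm{poly}(S,A,O,1/\alpha)\,H^2/\varepsilon^2$. For the stationary class, $H^2$ can be replaced by $H$.*

### D.1 Lower bound

Start from the instances of Theorem 1, or of Theorem 3 in the stationary case. Remove the probes, and treat every nonzero action as the key $1$. Each waiting state now also emits a sign $e$, of mean $\sigma=3\alpha$ in $s_+$ and mean zero in $s_-$. The estimators $e/\sigma$ and $1-e/\sigma$ give a left inverse of norm at most $3/\sigma=1/\alpha$.

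Fix a secret $(x,y)$, and let $G$ be the event that its password is played within $T$ episodes. The secret governs at most $\nu$ blocks per episode, where $\nu=1$ in the stage-dependent case and $\nu=2B$ in the stationary case. Consider two modifications of these blocks:

- under $\mathbb P_1$, they always end at the root, so that $\mathbb P_1(G)=\mathbb P(G)$;
- under $\mathbb P_0$, they never enter $s_+$.

Within one such block, let $C_j$ indicate that the arm and the first $j-1$ keys are correct. The block's likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $1+pZ$, where
$$Z=\prod_{j\le k}(1+\sigma C_je_j)-1=\sum_{j\le k}\sigma C_je_j\prod_{j'<j}(1+\sigma e_{j'}).$$
The sum is truncated if the horizon interrupts the block.

Under $\mathbb P_0$, the summands are martingale differences, and $(x,y)$ is independent of the interaction. Hence $\mathbb E_0Z=0$ and, since $\sigma\le3/4$,
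$$\mathbb E_0Z^2\le\frac{\sigma^2}{RA}\sum_{j\ge1}\Big(\frac{1+\sigma^2}{2}\Big)^{j-1}\le\frac{5\sigma^2}{RA}.$$
Using $-\log(1+w)\le-w+w^2$ for $w\ge-1/2$, we get $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le5\nu Tp^2\sigma^2/(RA)$.

Take $T=\lfloor RA/(60\nu p^2\sigma^2)\rfloor$, which satisfies $1\le T\le\overline T/H$. Then $\mathbb P_0(G)\le1/32$, and Pinsker's inequality gives
$$\mathbb P(G)\le\frac1{32}+\frac1{\sqrt{24}}<\frac14 .$$
Thus (4) holds, and the second step of the proof of Theorem 1 gives $\mathbb E_{\mathcal M}\tau>T/8$ on some instance. Substituting $p=8\varepsilon/B$ and using (2) proves both lower bounds. ∎

### D.2 Upper bound

We use optimistic maximum likelihood (Liu et al., 2022) and the operator decomposition of Jin et al. (2020). The gain in $H$ comes from controlling the errors of all stages with one likelihood bound.

**Algorithm.** Fix $T$. Gridding the parameters gives a finite subclass $\mathfrak N$ that approximates every model within total variation $T^{-2}$ under every policy. Replacing the true model by its approximation changes the regret by at most a constant. We may therefore assume that the true model, denoted by $*$, belongs to $\mathfrak N$.

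Set $\beta=\log(T|\mathfrak N|)$. Then $\beta\lesssim H(S^2A+SO)$, without the factor $H$ in the stationary case. Let $\mathcal L_t(\mathcal M)$ be the likelihood of the first $t-1$ episodes. Among the models with $\mathcal L_t(\mathcal M)\ge e^{-\beta}\max_{\mathfrak N}\mathcal L_t$, choose $\mathcal M_t$ with the largest optimal value, and play its optimal policy $\pi_t$.

**Likelihood bound.** Let $\zeta_h^t$ be the history of episode $t$ before $o_h$. For $h<H$, let $d_h^t(\mathcal M)$ be the total variation distance between the laws of $(o_h,a_h,o_{h+1})$ given $\zeta_h^t$ under $\mathcal M$ and under $*$. Set it to zero if $\zeta_h^t$ is impossible under $\mathcal M$.

The Hellinger affinity of two laws at distance $d$ is at most $e^{-d^2/2}$. Grouping consecutive observations in pairs therefore shows that
$$\sqrt{\mathcal L_t(\mathcal M)/\mathcal L_t(*)}\ \exp\Big(\tfrac12\sum_{t'<t}\ \sum_{h\text{ odd}}d_h^{t'}(\mathcal M)^2\Big)$$
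is a supermartingale. The same holds for even $h$.

Apply Ville's inequality at level $e^\beta$ to these two processes and to $\mathcal L_t(\mathcal M)/\mathcal L_t(*)$, for all $\mathcal M\in\mathfrak N$. With probability at least $1-3/T$, for every $t$, the true model is a candidate and
$$\sum_{t'<t}\sum_hd_h^{t'}(\mathcal M_t)^2\le6\beta. \tag{6}$$
Let $\mathcal E_t$ be the event that these two properties hold at episode $t$. It is determined before that episode.

**Operators.** Let $q_h(\zeta_h)$ be the law of $o_h$ given $\zeta_h$, and define
$$\mathbb B_h(o,a)=\mathbb O_{h+1}\mathbb T_h(a)\,\mathrm{diag}(\mathbb O_h(o|\cdot))\,\mathbb O_h^+ .$$
The vector $\mathbb B_h(o,a)q_h$ lists the probabilities of $(o_h=o,\ o_{h+1}=\cdot)$ under action $a$. In a product of consecutive operators, the factors $\mathbb O^+\mathbb O$ cancel. What remains is the observation law started from the signed measure $\mathbb O_h^+v$. Hence, for any policy and any vector $v$,
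$$\sum_{(o,a)_{h:h'}}\pi\big((o,a)_{h:h'}\big)\,\|\mathbb B_{h'}\cdots\mathbb B_hv\|_1\le\|\mathbb O_h^+v\|_1\le\|v\|_1/\alpha, \tag{7}$$
where $\pi(\cdot)$ is the product of the action probabilities.

Let $n=O^2A$, and define
$$\phi_h^t=\big(\pi_t(a|\zeta_h^t,o)\,q_h^*(\zeta_h^t)\big)_{o,a}\in\mathbb R^n .$$
Let $\Delta_h^t$ be the block-diagonal matrix with blocks $(\mathbb B_h^{\mathcal M_t}-\mathbb B_h^*)(o,a)$. We have $\|\phi_h^t\|_2\le O$ and $\|\Delta_h^t\|_F^2\le4n/\alpha^2$.

Telescope the difference of the two operator products, placing the true operators first in time, and apply (7) to the remaining ones. By optimism, on $\mathcal E_t$,
$$V^*-V^{\pi_t}\le\frac1\alpha\Big(\|q_1^{\mathcal M_t}-q_1^*\|_1+\mathbb E\Big[\sum_h\|\Delta_h^t\phi_h^t\|_1\,\Big|\,\text{past episodes}\Big]\Big). \tag{8}$$
By (6), the terms involving $q_1$ sum to at most a constant times $\sqrt{\beta T}$.

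For past episodes, write
$$(\mathbb B^{\mathcal M_t}-\mathbb B^*)q^*=\mathbb B^{\mathcal M_t}(q^*-q^{\mathcal M_t})+(\mathbb B^{\mathcal M_t}q^{\mathcal M_t}-\mathbb B^*q^*).$$
With (7), this gives $\|\Delta_h^t\phi_h^{t'}\|_1\le4d_h^{t'}(\mathcal M_t)/\alpha$. Thus, on $\mathcal E_t$,
$$\sum_{t'<t}\sum_h\|\Delta_h^t\phi_h^{t'}\|_2^2\le96\beta/\alpha^2. \tag{9}$$

**Stage-dependent case.** Let $\Lambda_h^t=I+\sum_{t'<t}\phi_h^{t'}(\phi_h^{t'})^\top$. We use the inequality $\|\Delta\phi\|_1\le\sqrt n\,\|\Delta\Lambda^{1/2}\|_F\|\phi\|_{\Lambda^{-1}}$. Together with (9) and Cauchy–Schwarz over $h$, it gives on $\mathcal E_t$
$$\sum_h\|\Delta_h^t\phi_h^t\|_1\le\frac{\sqrt{n(4nH+96\beta)}}{\alpha}\Big(\sum_h\|\phi_h^t\|^2_{(\Lambda_h^t)^{-1}}\Big)^{1/2}.$$
For each $h$, the elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives
$$\sum_t\|\phi_h^t\|^2_{(\Lambda_h^t)^{-1}}\le2O^2n\log(1+TO^2).$$
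Summing (8) and taking expectations yields $\mathcal R_T\lesssim\mathrm{poly}(S,A,O,1/\alpha)\,H\sqrt T$.

**Stationary case.** Now $\Delta_h^t=\Delta^t$ does not depend on $h$. Let
$$\Lambda^t=I+\sum_{t'<t}\sum_h\phi_h^{t'}(\phi_h^{t'})^\top,\qquad w_t=\sum_h\|\phi_h^t\|^2_{(\Lambda^t)^{-1}}.$$
Since $\det\Lambda^{t+1}\ge(1+w_t)\det\Lambda^t$, we have $\sum_t\min(1,w_t)\le2n\log(1+THO^2)$.

On $\mathcal E_t$, the same argument as above bounds $\sum_h\|\Delta^t\phi_h^t\|_1$ by $\sqrt{n(4n+96\beta)Hw_t}/\alpha$. By (7), this sum is also at most $2H/\alpha$. We use the first bound when $w_t\le1$ and the second otherwise. This gives $\mathcal R_T\lesssim\mathrm{poly}(S,A,O,1/\alpha)(\sqrt{HT}+H)$.

**From regret to identification.** In both cases, choose $T$ so that $\mathcal R_T\le\varepsilon T/4$, and return a uniformly chosen $\pi_t$. By Markov's inequality, it is $\varepsilon$-optimal with probability at least $3/4$. ∎
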